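\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gstar}{g^{*}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Averaging over hemispheres: a short proof of the shot cost of attacking quantum classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker who can reach the gradient of a quantum classifier only through measurements pays for its accuracy in shots. Li, Thapa, Alpcan and Parampalli found that a single-step attack of radius $\epsilon$ in dimension $d$ costs $\Theta(\epsilon d^2/(\Delta\|\gstar\|))$ shots, where $\gstar$ is the gradient and $\Delta$ the tolerated loss gap. Their derivation approximates the law of the attack direction by a von Mises--Fisher distribution and then approximates the mean of that distribution. We give a short, self-contained proof with no approximation and no special functions. One exchange of integrals writes the expected alignment of the attack as $\E(1-T^2)_+^{(d-1)/2}$ for a scalar Gaussian $T$. Bernoulli's inequality then gives the sufficient budget, and $1-t\le e^{-t}$ gives the necessary one. The proof recovers the exact leading constant and does not use the small-noise assumption.
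\end{abstract}

\section{Introduction}

Gradient-based attacks fool a classifier by moving its input a short distance along the gradient of a loss~\cite{goodfellow}. For a variational quantum classifier, the parameter-shift rule~\cite{mitarai,schuld} estimates that gradient from repeated circuit executions, or shots. Finitely many shots leave the estimate noisy, and the attack points in slightly the wrong direction. The main theorem of Li et al.~\cite[Proposition~3]{li} determines how many shots keep the resulting loss of efficacy below a given level. Their $d^2$ and $d^{5/2}$ scaling laws are instances of it.

The theorem amounts to a two-sided estimate of $\E\cos\alpha$, where $\alpha$ is the angle between a vector and a Gaussian perturbation of it. The argument in~\cite{li} treats the perturbed direction as von Mises--Fisher distributed and quotes the large-concentration expansion of the mean of that law, a ratio of Bessel functions~\cite{mardiajupp}. The true law is the projected normal, which the former only approximates; see~\cite{mardiasa} for the circle. Completing that argument therefore takes two error estimates, both uniform in the dimension. Alternatively, one can start from the exact projected-normal mean, computed by Presnell and Rumcheva~\cite{presnell} and by Herrera-Esposito and Burge~\cite{herrera}. It involves a ratio of Gamma functions and a confluent hypergeometric function, which must be estimated while both the parameter and the argument grow. The elementary norm bounds used for normalized gradient descent~\cite{cutkosky} and in~\cite[Corollary~2]{li} avoid special functions, but give neither the necessary budget nor the constant.

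We use neither distribution. Up to a constant factor, a unit vector is the average of the hemisphere centered on it. Whether a given point lies in the hemisphere centered on the noisy gradient depends on one scalar Gaussian, and this makes the problem one-dimensional. Recovering a direction by such an average is a known device, used in one-bit compressed sensing~\cite{plan} and in decision-based attacks~\cite{chen}. The spherical-cap formula we combine it with is classical. The resulting identity, Eq.~\eqref{eq:identity}, is equivalent to the formula of~\cite{presnell,herrera} through Euler's integral for the hypergeometric function. Our contribution is its direct derivation, in a form from which both bounds can be read off.

\paragraph{Setting and threat model.} We keep the model of~\cite{li}. The classifier is trained and fixed. The attacker spends $s$ shots on each of the $d$ gradient components, $R=ds$ in all, and takes one step of Euclidean length $\epsilon$. The step is compared with the best step of that length.

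\paragraph{Contributions.} (i)~\emph{Main theorem.} Proposition~\ref{prop:main} proves the shot law in both directions, with its exact leading constant and one assumption fewer. The proof relies on no result from the works cited. (ii)~\emph{Companion results.} We also give short proofs of the other two single-step results of~\cite{li}. The main proof does not depend on them. Table~\ref{tab:roadmap} shows the correspondence.

\paragraph{Regime of applicability.} Like the original, the main theorem concerns the expected gap for a locally linear loss with Gaussian estimation error. How well a given device fits this model is a separate question. We do not revisit the iterative attacks or the experiments of~\cite{li}.

\begin{table}[ht]
\centering
\small
\caption{\label{tab:roadmap}The single-step results of~\cite{li} and their counterparts here.}
\begin{tabularx}{\linewidth}{@{}lllX@{}}
\toprule
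\textbf{Result} & \textbf{In~\cite{li}} & \textbf{Here} & \textbf{Change in the statement}\\
\midrule
Expected gap & Proposition 3 & Proposition~\ref{prop:main} & explicit bounds at every noise level\\
Correlated noise & Corollary 2 & Proposition~\ref{prop:corr} & an additional bound of order $1/s$\\
$50\%$ success & Proposition 4 & Proposition~\ref{prop:success} & explicit bounds for every $d\ge2$\\
\bottomrule
\end{tabularx}
\end{table}

\section{Framework and threat model}

\subsection{Notation}

Fix an input $x\in\mathbb{R}^d$ with $d\ge2$. Let $L$ be the loss that the attacker minimizes, with the label suppressed. Its gradient $\gstar=\nabla L(x)$ is assumed nonzero, and $\hat g$ is the measured estimate. Norms are Euclidean, and $a_+^n$ means $(\max\{a,0\})^n$. Put
\[
u=\frac{\gstar}{\|\gstar\|},\qquad \hat u=\frac{\hat g}{\|\hat g\|},\qquad \cos\alpha=u\cdot\hat u,\quad \alpha\in[0,\pi].
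\]
If $\hat g=0$, let $\hat u$ be any fixed unit vector. We treat $s>0$ as a real number; an integer budget is obtained by rounding up.

\subsection{The single-step attack and its assumptions}

The $\ell_2$ fast gradient attack (FGSM) uses the perturbation $\delta=-\epsilon\hat u$. We need only the first two of the three assumptions made in~\cite{li}.

\begin{assumption}[Local linearity]\label{ass:linear}
$L(x+\delta)=L(x)+\gstar\cdot\delta$ whenever $\|\delta\|\le\epsilon$.
\end{assumption}

\begin{assumption}[Gaussian shot noise]\label{ass:gauss}
$\hat g\sim\mathcal N(\gstar,(\sigma^2/s)I_d)$, where $\sigma^2>0$ is the variance per shot.
\end{assumption}

By Assumption~\ref{ass:linear} the best perturbation is $\delta^*=-\epsilon u$, and the optimization gap is
\begin{equation}\label{eq:gap}
\Delta L=L(x+\delta)-L(x+\delta^*)=\epsilon\|\gstar\|(1-\cos\alpha).
\end{equation}
We write $\kappa=s\|\gstar\|^2/\sigma^2$ for the signal-to-noise ratio. The third assumption of~\cite{li} is $\kappa\gg1$. As in that paper, $\sigma$ counts as a constant inside $O(\cdot)$ and $\Theta(\cdot)$.

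\section{Shot-budget laws}

\subsection{Result: necessary and sufficient budget for a given gap}

\begin{proposition}[Shots versus expected gap]\label{prop:main}
Let Assumptions~\ref{ass:linear} and~\ref{ass:gauss} hold. As $s$ increases from $0$ to $\infty$, the expected gap $\Delta=\E[\Delta L]$ decreases continuously and strictly from $\epsilon\|\gstar\|$ to $0$. For every $s>0$,
\begin{equation}\label{eq:main}
\left(1-\frac{\Delta}{\epsilon\|\gstar\|}\right)^{2}\frac{H}{\Delta}
\;\le\; s\;\le\; b\,\frac{H}{\Delta},
\qquad H=\frac{\epsilon(d-1)\sigma^2}{2\|\gstar\|},
\end{equation}
where $b=1$ if $d\ge3$ and $b=2$ if $d=2$. Moreover, $s\Delta\to H$ as $s\to\infty$.

In particular, the least budget that achieves a target gap $\Delta\in(0,\epsilon\|\gstar\|)$ satisfies
\[
s=O\!\left(\frac{\epsilon d}{\Delta\|\gstar\|}\right),\qquad
R=ds=O\!\left(\frac{\epsilon d^2}{\Delta\|\gstar\|}\right),
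\]
and both hold with $\Theta$ whenever $\Delta/(\epsilon\|\gstar\|)$ stays bounded away from $1$.
\end{proposition}

\begin{proof}
Put $n=(d-1)/2$. Let $S$ be the unit sphere in $\mathbb{R}^d$, with surface measure $\mathrm{d}w$, and let $\omega$ be the volume of the unit ball in $\mathbb{R}^{d-1}$. For every unit vector $v$ and real $t$,
\begin{equation}\label{eq:cap}
\int_S w\,\mathbf 1\{w\cdot v>t\}\,\mathrm{d}w=\omega\,(1-t^2)_+^{n}\,v .
\end{equation}
Indeed, for $|t|<1$ the cap, with outer normal $w$, is closed off by a flat disc of radius $\sqrt{1-t^2}$, with outer normal $-v$. The outer normal of a closed surface integrates to zero. For $|t|\ge1$ both sides vanish.

Let $Z\sim\mathcal N(0,1)$ and $T=Z/\sqrt\kappa$. For each fixed $w\in S$, the variable $w\cdot\hat g/\|\gstar\|$ has the same law as $w\cdot u-T$. Apply~\eqref{eq:cap} with $(v,t)=(\hat u,0)$ and with $(v,t)=(u,T)$, and take expectations. By Fubini's theorem,
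\[
\omega\,\E[\hat u]
=\int_S w\,\Prob(w\cdot\hat g>0)\,\mathrm{d}w
=\int_S w\,\Prob(w\cdot u>T)\,\mathrm{d}w
=\omega\,\E\big[(1-T^2)_+^n\big]\,u .
\]
Taking the inner product with $u$ gives
\begin{equation}\label{eq:identity}
\boxed{\;\E\cos\alpha=\E\big[(1-Z^2/\kappa)_+^{n}\big].\;}
\end{equation}
For $Z\ne0$ the integrand rises continuously from $0$ to $1$ with $\kappa$, strictly once $\kappa>Z^2$. With~\eqref{eq:gap} and bounded convergence, this proves the first assertion.

For $y\ge0$ we have
\[
1-bny\;\le\;(1-y)_+^n\;\le\;e^{-ny}.
\]
The left inequality is Bernoulli's when $d\ge3$, and reads $1-y\le(1-y)_+^{1/2}$ when $d=2$. Set $y=Z^2/\kappa$ and use $\E Z^2=1$ and $\E e^{-aZ^2}=(1+2a)^{-1/2}$. With $\eta=\Delta/(\epsilon\|\gstar\|)=1-\E\cos\alpha$, we obtain
\begin{equation}\label{eq:sandwich}
1-\frac{bn}{\kappa}\;\le\;1-\eta\;\le\;\left(1+\frac{2n}{\kappa}\right)^{-1/2}.
\end{equation}
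The left inequality says $\eta\kappa/n\le b$. The right one gives $(1-\eta)^2\,2n/\kappa\le1-(1-\eta)^2\le2\eta$, so $\eta\kappa/n\ge(1-\eta)^2$. Since $\eta\kappa/n=s\Delta/H$, this is~\eqref{eq:main}.

For $d\ge3$, the limit $s\Delta\to H$ follows from~\eqref{eq:main}. For $d=2$, the ratio $s\Delta/H$ is the mean of $2\kappa[1-(1-Z^2/\kappa)_+^{1/2}]$, which lies in $[0,2Z^2]$ and tends to $Z^2$. Dominated convergence finishes the proof.
\end{proof}

\paragraph{Scaling with dimension.} Fix the target $\Delta$ and let $\|\gstar\|=\Theta(1)$, with $\Delta/(\epsilon\|\gstar\|)$ bounded away from $1$. Then $R=\Theta(\epsilon d^2)$. This is $\Theta(d^2)$ for constant $\epsilon$ and $\Theta(d^{5/2})$ for $\epsilon\propto\sqrt d$. In the second case $\Delta/(\epsilon\|\gstar\|)\to0$, so the ratio of the two bounds in~\eqref{eq:main} tends to $1$ and
\[
R=(1+o(1))\,\frac{\epsilon d^2\sigma^2}{2\Delta\|\gstar\|}.
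\]

\begin{remark}[Range of the target]
The condition on $\Delta/(\epsilon\|\gstar\|)$ is implicit in~\cite{li}, whose expansion is taken near $\cos\alpha=1$, where this ratio is small. The $\Theta$ statement cannot hold without such a condition, because a uniformly random direction attains $\Delta=\epsilon\|\gstar\|$ with no shots.
\end{remark}

\begin{remark}[Accuracy of the $1/s$ law]
Let $s^\star=(d-1)\sigma^2/(2\|\gstar\|^2)$, the critical count used in the experiments of~\cite{li}. For $d\ge3$, Eq.~\eqref{eq:sandwich} gives $\eta\le s^\star/s$, so~\eqref{eq:main} yields
\[
\left(1-\frac{2s^\star}{s}\right)\frac Hs\;\le\;\E[\Delta L]\;\le\;\frac Hs .
\]
The approximation $\E[\Delta L]\approx H/s$ of~\cite{li} is thus an upper bound at every noise level, and it is accurate uniformly in $d$ once $s\gg s^\star$. The weaker condition $\kappa\gg1$ does not ensure accuracy. If $\kappa=\sqrt d$ and $d\to\infty$, then $H/s$ exceeds $\epsilon\|\gstar\|$, and hence the expected gap, by an unbounded factor.
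\end{remark}

\subsection{Result: sufficient budget under correlated noise}

A sufficient budget of the same order requires only a second moment.

\begin{proposition}[Arbitrary error covariance]\label{prop:corr}
Let Assumption~\ref{ass:linear} hold, and let $\hat g-\gstar$ have mean zero and covariance $\Sigma/s$. Then
\[
\E[\Delta L]\;\le\;2\epsilon\,\min\left\{\sqrt{\frac{\tr\Sigma}{s}},\;\frac{\tr\Sigma}{s\|\gstar\|}\right\}.
\]
\end{proposition}

The first bound shows that $s=4\epsilon^2\tr\Sigma/\Delta^2$ suffices for a target $\Delta$, which is~\cite[Corollary~2]{li}. The second shows that $s=2\epsilon\tr\Sigma/(\Delta\|\gstar\|)$ also suffices. For fixed $\Delta$, with $\tr\Sigma=\Theta(d)$, $\|\gstar\|=\Theta(1)$ and $\epsilon\propto\sqrt d$, this lowers the sufficient total from $O(d^3)$ to $O(d^{5/2})$. The proof is in Appendix~\ref{app:proofs}.

\subsection{Result: budget for 50\% success}

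Suppose the input lies at distance $l_x\in(0,\epsilon)$ from a flat decision boundary, in the direction $-u$. The attack reaches the boundary exactly when $\alpha\le\tau$, where $\tau=\arccos(l_x/\epsilon)$.

\begin{proposition}[Shots versus success probability]\label{prop:success}
Let Assumption~\ref{ass:gauss} hold and let $0<\tau<\pi/2$. Then $\Prob(\alpha\le\tau)\ge1/2$
\[
\text{if}\quad s\ge\frac{2d\,\sigma^2}{\|\gstar\|^2\sin^2\tau},
\qquad\text{and only if}\quad s>\frac{(d-1)\,\sigma^2}{40\,\|\gstar\|^2\tan^2\tau}.
\]
\end{proposition}

For $\|\gstar\|=\Theta(1)$ the threshold is therefore $s=O(d/\tau^2)$, as stated in~\cite[Proposition~4]{li}. It is $\Theta(d/\tau^2)$ when $\tau$ stays away from $\pi/2$. The proof is in Appendix~\ref{app:proofs}.

\section{Discussion and conclusion}

The single-step shot law follows from the identity~\eqref{eq:identity} and two scalar inequalities. The dimension enters only through the volume of the base of a spherical cap. The exponent $(d-1)/2$ in that volume becomes the coefficient of $1/\kappa$ in the expected misalignment, and paying for $d$ components supplies the second factor of $d$ in the total budget.

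The exchange of integrals uses only that all one-dimensional projections of the error have the same law. Anisotropic shot noise lacks this property. For such noise Proposition~\ref{prop:corr} still gives a sufficient budget, but we make no claim about the necessary one.

\appendix

\section{Proofs of the companion results}\label{app:proofs}

In both proofs, $\xi=\hat g-\gstar$.

\begin{proof}[Proof of Proposition~\ref{prop:corr}]
This is the standard perturbation argument for normalized vectors; compare~\cite{cutkosky,dunkl}. Let $r=\|u-\hat u\|\le2$. Since $\hat g\cdot(u-\hat u)\le0$,
\[
\tfrac12\|\gstar\|\,r^2=\frac{\Delta L}{\epsilon}=\gstar\cdot(u-\hat u)\le-\xi\cdot(u-\hat u)\le\|\xi\|\,r .
\]
Hence $r\le2\|\xi\|/\|\gstar\|$ as well, and
\[
\Delta L\le\epsilon\|\xi\|\,r\le2\epsilon\min\{\|\xi\|,\ \|\xi\|^2/\|\gstar\|\}.
\]
Take expectations and use $(\E\|\xi\|)^2\le\E\|\xi\|^2=\tr\Sigma/s$.
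\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:success}]
The ball of radius $\|\gstar\|\sin\tau$ about $\gstar$ lies in the cone of half-angle $\tau$ about $u$. Markov's inequality for $\|\xi\|^2$ therefore gives $\Prob(\alpha>\tau)\le d/(\kappa\sin^2\tau)$, which proves sufficiency.

For necessity, split $\sqrt s\,\hat g/\sigma$ into its component $\sqrt\kappa+Z$ along $u$ and a transverse part of length $\rho$. Here $Z\sim\mathcal N(0,1)$ and $\rho^2\sim\chi^2_{d-1}$ are independent. Up to a null event, success means $\sqrt\kappa+Z\ge\rho\cot\tau$. Put
\[
p=\Prob(Z\ge-\sqrt\kappa)>\tfrac12,\qquad q=\Prob(\rho^2<4\kappa\tan^2\tau).
\]
Success always requires $Z\ge-\sqrt\kappa$, and it requires $Z\ge\sqrt\kappa$ when $\rho^2\ge4\kappa\tan^2\tau$. Thus
\[
\Prob(\alpha\le\tau)\le qp+(1-q)(1-p)=\tfrac12+2\left(p-\tfrac12\right)\left(q-\tfrac12\right),
\]
and a success probability of at least $1/2$ forces $q\ge1/2$. On the other hand, Markov's inequality gives
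\[
\Prob\!\left(\rho^2<\frac{d-1}{10}\right)\le e^{(d-1)/2}\,\E e^{-5\rho^2}=\left(\frac{e}{11}\right)^{(d-1)/2}<\frac12,
\]
because $4e<11$. Hence $4\kappa\tan^2\tau>(d-1)/10$, which is the stated bound.
\end{proof}

\end{document}
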